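\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue]{hyperref}
\usepackage{a4wide}

\newenvironment{claimproof}{\begin{proof}[Proof of the claim]}{\end{proof}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\NE}{{\mathcal N}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\ceil}[1]{\left\lceil#1\right\rceil}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Var}{\operatorname{Var}}

\title{A nonlinear Duhamel principle for inexact Halpern and Krasnoselskii--Mann iterations in Hilbert spaces}
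\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent In an infinite-dimensional Hilbert space, the largest response of the iterates of a nonexpansive mapping to a given sequence of errors equals, up to absolute constants, the largest correlation of the errors with a normalized unperturbed orbit. We prove this principle and a version for relaxed iterations. For errors spanning a closed subspace of infinite codimension, we deduce necessary and sufficient conditions for the inexact generalized Halpern iteration to follow the exact one for every nonexpansive mapping with fixed points. These conditions cover the classical Halpern iteration and the parameter range of Kanzow and Shehu, and their uniform version yields rates of metastability without summability of the errors. We also characterize the errors that preserve weak convergence of the Krasnoselskii--Mann iteration with parameters bounded away from $0$ and $1$, and we compute critical exponents for errors with random signs.
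\end{abstract}

\section{Introduction}

Let $X$ be a real Hilbert space and $T:X\to X$ a nonexpansive mapping that has a fixed point. Fix $u\in X$ and nonnegative sequences $(\alpha_n)$, $(\beta_n)$, $(\delta_n)$ with $\alpha_n+\beta_n+\delta_n\le1$. This paper compares the generalized Halpern iteration
\begin{equation}\label{def-x}
x_0\in X,\qquad x_{n+1}=\delta_nu+\alpha_nx_n+\beta_nTx_n
\end{equation}
with its perturbation by a sequence $(r_n)$ of errors,
\begin{equation}\label{def-y}
y_0=x_0,\qquad y_{n+1}=\delta_nu+\alpha_ny_n+\beta_nTy_n+r_n.
\end{equation}
The choice $\alpha_n=0$, $\beta_n=1-\delta_n$ gives the iteration of Halpern \cite{Hal67}, and the choice $\delta_n=0$, $\alpha_n+\beta_n=1$ gives that of Krasnoselskii and Mann. Kanzow and Shehu \cite{KanShe17} proved a strong convergence theorem for \eqref{def-y} when $\alpha_n\beta_n$ stays away from $0$. Dumitru and Leu\c stean \cite[Theorem~5.4]{DumLeu26b} computed a rate of metastability for $(y_n)$ from one for $(x_n)$. Both results assume that $\sum_n\norm{r_n}<\infty$, as does the standard result for the Krasnoselskii--Mann iteration \cite{Com01}.

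We ask exactly which sequences $(r_n)$ can be allowed. The answer depends on cancellation between the errors. For a linear mapping, cancellation is measured by Duhamel's formula $\sum_nT^{N-1-n}r_n$. A nonlinear mapping has no such formula, and it is not even clear that the sum of two harmless error sequences is harmless. Our main tool is that Duhamel's formula remains valid, up to constants, for the \emph{class} $\NE$ of nonexpansive mappings $T:X\to X$ with $T0=0$. In the simplest case, if $\dim X=\infty$, $\eta_0=0$ and $\eta_{n+1}=T\eta_n+r_n$, then
\begin{equation}\label{intro-duhamel}
\frac\rho2\le\sup_{T\in\NE}\norm{\eta_N}\le10\rho,\qquad\text{where}\quad
\rho=\sup_{T\in\NE,\ \norm v\le1}\Big|\sum_{n=0}^{N-1}\ip{r_n,T^{n+1}v}\Big|.
\end{equation}
The orbits that define $\rho$ do not depend on the errors, so $\rho$ is a seminorm in $(r_n)$.

Throughout the paper we assume that
\begin{equation}\label{codim}
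Y=\overline{\operatorname{span}}\{r_n\mid n\in\N\}\quad\text{has infinite codimension in }X.
\end{equation}
This is no restriction for our sufficient conditions, provided they are read in $X\oplus\ell^2$: replacing $T$ by its composition with the projection onto $X$ changes neither the iterations nor the fixed points.

\medskip

For a finite interval $I\subseteq\N$ and $T\in\NE$, we define in Section~\ref{sec-adjoint} the largest correlation $\rho_I(T)$ of $(r_n)_{n\in I}$ with a normalized \emph{adjoint orbit} of $T$, and we put $\norm r_I=\sup_T\rho_I(T)$. When $\alpha_n\equiv0$, adjoint orbits are ordinary orbits. We call $I$ a \emph{window} if $\sum_{n\in I}(1-\alpha_n-\beta_n)\le2$. Suppose that $\alpha_n\equiv0$ or $\inf_n\alpha_n\beta_n>0$. In Section~\ref{sec-main} we prove the following.
\begin{enumerate}
\item If $\sum_n\delta_n=\infty$, then $\norm{x_n-y_n}\to0$ for all $T,u,x_0$ if and only if $\rho_I(T)\to0$ along windows for every $T\in\NE$. The convergence is uniform in $T$ if and only if $\norm r_I\to0$ along windows. In that case a rate of metastability for $(x_n)$ gives an explicit one for $(y_n)$.
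\item The inexact Krasnoselskii--Mann iteration with $\inf_n\alpha_n\beta_n>0$ converges weakly to a fixed point for all $T,y_0$ if and only if $\sum_nr_n$ converges weakly and $\sup_I\norm r_I<\infty$.
\item Let $r_n=\pm(n+1)^{-\gamma}e$, with independent random signs and a unit vector $e$. For the Halpern iteration with $\delta_n=1/(n+2)$, the critical exponent for almost sure convergence, simultaneously for all $T$, is $\gamma=2/3$. With a constant relaxation parameter in $(0,1)$ it is $7/12$, and the same holds for the Krasnoselskii--Mann iteration.
\end{enumerate}

Most earlier deterministic conditions that we know concern the sizes $\norm{r_n}$. Xu's lemma \cite{Xu02} allows a summable sequence plus $o(\delta_n)$, and such errors satisfy our conditions because $\norm r_I\le\sum_{n\in I}\norm{r_n}$. Examples showing that summability cannot simply be dropped for inexact orbits are given in \cite{PusReiZas08}. Bounds on residuals and approximate solutions under nonsummable errors can be found in \cite{BraComPav19,LeMorThe26}. The stochastic results of \cite{BraCom22,BraCon24,PisPow24} fix the mapping before the noise is drawn. Closest in spirit to our results are the necessary and sufficient noise conditions of Wang, Chong and Kulkarni \cite{WanChoKul96} for stochastic approximation with vanishing steps, which involve only weighted partial sums of the noise.

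We use Kirszbraun's theorem together with Lagrange duality for Gram matrices, as is done in performance estimation \cite{DroTeb14,RyuTayBerGis20}. The resulting multipliers are of a type known in absolute stability theory \cite{WilBro68}, and Proposition~\ref{prop-certificate} resembles Kato's description of smooth operators by positive commutators \cite{Kat68}. The main new steps are Propositions~\ref{prop-work} and~\ref{prop-lower}, which convert a multiplier for unperturbed orbits into one for perturbed orbits, and back.

\medskip

\textbf{Notations.} We put $\N^*=\N\setminus\{0\}$ and $[m;n]=\{m,\ldots,n\}$. An \emph{interval} is a set $I=[m;m'-1]\subseteq\N$ with $m<m'$, and then $\bar I=[m;m']$. Limits \emph{along windows} are taken as $\min I\to\infty$. The phrase \emph{for all data} means: for every nonexpansive $T:X\to X$ with $\Fix(T)\ne\emptyset$ and all $u,x_0\in X$.

A function $\varphi:\N\to\N$ is a rate of convergence of $(a_n)$ to $0$ if $|a_n|\le1/(k+1)$ whenever $n\ge\varphi(k)$. A function $\theta:\N\to\N$ is a rate of divergence of $\sum_na_n$ if $\sum_{i=0}^{\theta(n)}a_i\ge n$ for all $n$. Finally, $\Sigma$ is a rate of metastability of $(z_n)$ if for all $k\in\N$ and $g:\N\to\N$ there is $N\le\Sigma(k,g)$ with $\norm{z_i-z_j}\le1/(k+1)$ for all $i,j\in[N;N+g(N)]$.

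\section{Quadratic lemmas}

The first lemma is the Kirszbraun--Valentine extension theorem \cite{Val45}. It turns the search for a mapping into a system of quadratic inequalities.

\begin{lemma}\label{lem-kirszbraun}
Let $(f_i)$, $(g_i)$ be families in $X$. There exists $T\in\NE$ with $g_i=Tf_i$ for all $i$ if and only if
\begin{equation}\label{interp}
\norm{f_i}^2-\norm{g_i}^2\ge0\ \text{ for all }i,\qquad\norm{f_i-f_j}^2-\norm{g_i-g_j}^2\ge0\ \text{ for all }i\ne j.
\end{equation}
\end{lemma}

Let $S$ be a finite or countable set and $Z\subseteq X$ a closed subspace of infinite codimension. A function $q:X^S\to\R$ is \emph{quadratic over $Z$} if
\[
q(\xi)=\sum_{i,j}a_{ij}\ip{\xi_i,\xi_j}+\sum_i\ip{b_i,\xi_i}+c,
\]
where the sums are finite, $a_{ij},c\in\R$ and $b_i\in Z$. Such a function is an affine function of the \emph{Gram data}
\[
\big((P_Z\xi_i)_i,(\ip{\xi_i,\xi_j})_{i,j}\big)\in Z^S\times\R^{S\times S}
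\]
of $\xi$. It is continuous for the product topology, where $Z$ carries the weak topology.

Every positive semidefinite kernel on $S$ is the Gram matrix of a family in $Z^\perp$. Hence a pair $(\zeta,\Gamma)$, with $\Gamma$ symmetric, is the Gram data of some $\xi$ if and only if $\norm{\sum_ic_i\zeta_i}^2\le\sum_{i,j}c_ic_j\Gamma_{ij}$ for all finitely supported real families $(c_i)$. In particular, the set of all Gram data is closed and convex.

\begin{lemma}\label{lem-lagrange}
Let $S$ be finite, let $q_0,\ldots,q_k$ be quadratic over some $Z$, and let $C\in\R$. Assume that $q_0\le C$ wherever $q_1,\ldots,q_k\ge0$, and that $q_1,\ldots,q_k$ are all positive at some point. Then there are $c_i\ge0$ such that $q_0+\sum_{i=1}^kc_iq_i\le C$ on $X^S$.
\end{lemma}
\begin{proof}
The range of $(q_0,\ldots,q_k)$ is convex and misses $(C,\infty)\times(0,\infty)^k$. Separation gives $c_0,\ldots,c_k\ge0$, not all zero, with $c_0(q_0-C)+\sum_{i\ge1}c_iq_i\le0$. The point of strict positivity shows that $c_0>0$.
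\end{proof}

Here the coefficients $b_i$ may be arbitrary vectors of $X$, since $Z$ can be taken to be their span.

\begin{lemma}\label{lem-compact}
Let $\cF\subseteq X^S$ be a nonempty set defined by a family of inequalities $q\ge0$, with $q$ quadratic over $Y$. Assume that $\sup_{\xi\in\cF}\norm{\xi_i}<\infty$ for each $i$.
\begin{enumerate}
\item\label{compact-mix} If $\xi^1,\xi^2,\ldots\in\cF$, then there is $\xi\in\cF$ such that $q(\xi)=\sum_{k\ge1}2^{-k}q(\xi^k)$ for all $q$ quadratic over $Y$.
\item\label{compact-minimax} Let $q_1,q_2,\ldots$ be quadratic over $Y$. If each of their finite convex combinations has supremum at least $c$ on $\cF$, then there is $\xi\in\cF$ with $q_j(\xi)\ge c$ for all $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
The Gram data of $\cF$ form a convex set, which is compact by Tychonoff's theorem. This gives \eqref{compact-mix}. For \eqref{compact-minimax}, the image of $\cF$ under $(q_1,\ldots,q_k)$ is compact and convex. It meets $[c,\infty)^k$, since otherwise strict separation would contradict the hypothesis. The finite intersection property now gives $\xi$.
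\end{proof}

\section{Adjoint orbits}\label{sec-adjoint}

Put $\tau_n=1-\alpha_n-\beta_n$, so that $\tau_n\ge\delta_n$. We assume from now on that there are $\lambda_n\in(0,1]$ with
\[
\alpha_n=(1-\tau_n)(1-\lambda_n),\qquad\beta_n=(1-\tau_n)\lambda_n.
\]
With $T_n=(1-\lambda_n)\Id+\lambda_nT$, the iteration \eqref{def-y} reads $y_{n+1}=\delta_nu+(1-\tau_n)T_ny_n+r_n$.

Fix an integer $\kappa\ge2$. A set $J\subseteq\N$ is \emph{regular} if
\[
\lambda_i\ge1/\kappa\quad\text{and}\quad1-\lambda_i\le\kappa(1-\lambda_j)\qquad\text{for all }i,j\in J.
\]
The set $\N$ is regular if $\alpha_n\equiv0$ (take $\lambda_n\equiv1$ and $\kappa=2$), and also if $\alpha_n\beta_n\ge1/\kappa$ for all $n$.

Let $I=[m;m'-1]$ and $v\in X^{\bar I}$. For $n\in I$ we write
\begin{equation}\label{def-zw}
v'_n=v_{n+1},\qquad z_n=\frac{v_n-v_{n+1}}{\lambda_n},\qquad w_n=v'_n+z_n,
\end{equation}
so that $v_n=(1-\lambda_n)v_{n+1}+\lambda_nw_n$. We also put
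\[
E_I(v)=\norm{v_m}^2+\sum_{n\in I}\lambda_n(1-\lambda_n)\norm{z_n}^2,\qquad\ip{r,v}_I=\sum_{n\in I}\ip{r_n,v_{n+1}}.
\]
For $T\in\NE$, we say that $v$ is an \emph{adjoint $T$-orbit} on $I$ if $v_{n+1}=Tw_n$ for all $n\in I$. Define
\[
\rho_I(T)=\sup\{|\ip{r,v}_I|\mid v\text{ is an adjoint $T$-orbit},\ E_I(v)\le1\},\qquad\norm r_I=\sup_{T\in\NE}\rho_I(T).
\]
Both are seminorms in $r$. We shall compare them with the \emph{response}
\begin{equation}\label{def-response}
R_I(T)=\norm{\eta_{m'}},\qquad\text{where}\quad\eta_m=0,\quad\eta_{n+1}=T_n\eta_n+r_n.
\end{equation}
If $T$ is an orthogonal operator, its adjoint orbits are the solutions of $v_n=T_n^*v_{n+1}$, and Duhamel's formula gives $R_I(T)=\rho_I(T)$.

\begin{lemma}\label{lem-basic}
For all $v\in X^{\bar I}$,
\begin{equation}\label{energy-adjoint}
E_I(v)=\norm{v_{m'}}^2+\sum_{n\in I}\lambda_n\big(\norm{w_n}^2-\norm{v_{n+1}}^2\big).
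\end{equation}
If $v$ is an adjoint orbit, then $\norm{v_n}^2\le E_I(v)$ for all $n\in\bar I$, and $|\ip{r,v}_I|\le\norm r_IE_I(v)^{1/2}$. Furthermore, for every interval $I'\subseteq I$,
\begin{equation}\label{seminorm-basic}
\Big\lVert\sum_{n\in I}r_n\Big\rVert\le\norm r_I\le\sum_{n\in I}\norm{r_n},\qquad\norm{r\one_{I'}}_I\le\norm r_{I'}.
\end{equation}
\end{lemma}
\begin{proof}
To get \eqref{energy-adjoint}, sum the identities
\[
\norm{v_n}^2=(1-\lambda_n)\norm{v_{n+1}}^2+\lambda_n\norm{w_n}^2-\lambda_n(1-\lambda_n)\norm{z_n}^2.
\]
Let $v$ be an adjoint $T$-orbit. Removing the last element of $I$ does not increase $E_I(v)$, by definition. Neither does removing the first, by \eqref{energy-adjoint}. Thus $E_{I'}(v)\le E_I(v)$ and $\norm{v_n}^2\le E_I(v)$, which gives the two upper bounds in \eqref{seminorm-basic}. For $c\ne0$, the sequence $cv$ is an adjoint orbit of $cT(\cdot/c)\in\NE$, and this gives the bound on $\ip{r,v}_I$. Constant sequences are adjoint orbits of $\Id$, which gives the lower bound in \eqref{seminorm-basic}.
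\end{proof}

\subsection{Weighted systems}

To obtain statements about a single mapping on infinitely many windows, we must treat several intervals at once. A \emph{weighted system} $\omega$ consists of finitely many intervals $I_j=[m_j;m'_j-1]$, with the sets $\bar I_j$ pairwise disjoint, and weights $\omega_j>0$ with sum $1$. Put $J=\bigcup_jI_j$ and $\bar J=\bigcup_j\bar I_j$. For $f,g\in X^J$ and $x,v\in X^{\bar J}$, define
\begin{gather*}
(f,g)=\sum_j\omega_j\sum_{n\in I_j}\lambda_n\ip{f_n,g_n},\qquad|f|^2=((1-\lambda)f,f),\qquad\ip{r,v}_\omega=\sum_j\omega_j\ip{r,v}_{I_j},\\
\ip{x,v}_-=\sum_j\omega_j\ip{x_{m_j},v_{m_j}},\qquad\ip{x,v}_+=\sum_j\omega_j\ip{x_{m'_j},v_{m'_j}},\qquad\norm v_\pm^2=\ip{v,v}_\pm,
\end{gather*}
where $((1-\lambda)f)_n=(1-\lambda_n)f_n$. The same notation is used for real sequences.

A \emph{matrix} will mean a real $J\times J$ matrix that is self-adjoint for $(\cdot,\cdot)$. For a matrix $A$, using the notation \eqref{def-zw}, put
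\[
D_A(f,g)=(Af,f)-(Ag,g)=(A(f-g),f+g),\qquad B_A(v)=D_A(w,v')+\norm v_+^2.
\]
By \eqref{energy-adjoint},
\begin{equation}\label{B-id}
B_\Id(v)=\norm v_-^2+|z|^2=\sum_j\omega_jE_{I_j}(v).
\end{equation}
A \emph{Laplacian} is a matrix with nonpositive off-diagonal entries and nonnegative row sums. Every nonnegative linear combination of the left-hand sides in \eqref{interp}, with indices in $J$, equals $D_L(f,g)$ for a Laplacian $L$.

We say that $\ell\in[0,\infty)^J$ \emph{controls} $f,g$ if
\[
2\big(\ip{f_i,f_j}-\ip{g_i,g_j}\big)\le\ell_i+\ell_j\qquad\text{for all }i,j\in J.
\]
If $g_i=Tf_i$ with $T\in\NE$, then $\ell_i=\norm{f_i}^2-\norm{g_i}^2$ controls $f,g$.

\begin{lemma}\label{lem-schur}
Let $A$ be a matrix with nonnegative entries and row sums $s=(s_i)_{i\in J}$.
\begin{enumerate}
\item\label{schur-control} If $\ell$ controls $f,g$, then $D_A(f,g)\le(s,\ell)$.
\item\label{schur-norm} If $J$ is regular and $s_i\le c$ for all $i$, then $|Af|\le\kappa c|f|$.
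\end{enumerate}
\end{lemma}
\begin{proof}
Let $\nu_i$ be the weight of the index $i$ in $(\cdot,\cdot)$, so that $\nu_iA_{ij}=\nu_jA_{ji}$. Then $D_A(f,g)\le\sum_{i,j}\nu_iA_{ij}(\ell_i+\ell_j)/2=(s,\ell)$. For \eqref{schur-norm}, the Cauchy--Schwarz inequality and regularity give
\[
|Af|^2\le c\sum_{i,j}\nu_i(1-\lambda_i)A_{ij}\norm{f_j}^2\le\kappa c\sum_{i,j}\nu_j(1-\lambda_j)A_{ji}\norm{f_j}^2\le\kappa c^2|f|^2.\qedhere
\]
\end{proof}

Define $\rho_\omega\ge0$ by
\[
\rho_\omega^2=\sup\{2\ip{r,v}_\omega-B_\Id(v)\mid T\in\NE,\ v\text{ is an adjoint $T$-orbit on every }I_j\}.
\]
By Lemma~\ref{lem-basic}, $\rho_\omega\le\max_j\norm r_{I_j}$. The next result extends a bound on adjoint orbits to all sequences.

\begin{proposition}\label{prop-certificate}
There is a matrix $K$ with nonnegative entries and row sums at most $1$ such that
\[
B_K(v)\ge0\quad\text{and}\quad\ip{r,v}_\omega^2\le\rho_\omega^2B_K(v)\qquad\text{for all }v\in X^{\bar J}.
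\]
\end{proposition}
\begin{proof}
The sequence $v$ is determined by $w$ and the values $v_{m'_j}$, and these can be prescribed freely. Take $v_{m'_j}=0$ and $w_n=2^{-n}e_n$, with $(e_n)$ orthonormal. Then $\norm{v_{n+1}}\le2^{-n-1}$, so all inequalities \eqref{interp} for $w,v'$ are strict. By Lemmas~\ref{lem-kirszbraun} and~\ref{lem-lagrange}, there is a Laplacian $L$ such that
\[
2\ip{r,v}_\omega-B_\Id(v)+D_L(w,v')\le\rho_\omega^2\qquad\text{for all }v.
\]
With $K=\Id-L$, this reads $2\ip{r,v}_\omega\le\rho_\omega^2+B_K(v)$. Replacing $v$ by $cv$, $c\in\R$, gives both inequalities.

The off-diagonal entries of $K$ are nonnegative and its row sums are at most $1$. It remains to check the diagonal. If all $v_{m'_j}$ vanish, then $v'=Cw$ for a strictly upper triangular operator $C$, and $B_K\ge0$ gives $(Kw,w)\ge(KCw,Cw)$ for all $w$. Since $C$ is nilpotent, iteration yields $(Kw,w)\ge0$. Thus the diagonal of $K$ is nonnegative.
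\end{proof}

\section{Inexact iterations}

Fix a weighted system. An \emph{$r$-pair} consists of $x\in X^{\bar J}$ and $t\in X^J$ with
\[
x_{n+1}=(1-\lambda_n)x_n+\lambda_nt_n+r_n\qquad(n\in J).
\]
It is determined by the values $x_{m_j}$ together with either $t$ or $x-t$, and these can be prescribed freely. For any $x\in X^{\bar J}$, put
\[
\cW(x)=\sum_j\omega_j\sum_{n\in I_j}\big(2\ip{r_n,x_{n+1}}-\norm{r_n}^2\big).
\]

\begin{lemma}
Let $x,t$ be an $r$-pair and $a=x-t$. Then
\begin{equation}\label{energy}
\cW(x)=\norm x_+^2-\norm x_-^2+D_\Id(x,t)+|a|^2.
\end{equation}
If $W$ is an invertible matrix and $v\in X^{\bar J}$ satisfies $a=Wz$, then
\begin{equation}\label{green}
2\ip{r,v}_\omega=2\ip{x,v}_+-2\ip{x,v}_-+D_{W^{-1}}(x,t)+D_W(w,v').
\end{equation}
If $r=0$, then for every matrix $A$,
\begin{equation}\label{forward}
B_A(x)=D_A(x,t)+\norm x_+^2+2(Aa,(1-\lambda)a).
\end{equation}
\end{lemma}
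\begin{proof}
For \eqref{energy}, expand $\norm{x_{n+1}-r_n}^2=\norm{(1-\lambda_n)x_n+\lambda_nt_n}^2$ and sum. Next,
\begin{align*}
2\ip{r_n,v_{n+1}}-2\ip{x_{n+1},v_{n+1}}+2\ip{x_n,v_n}&=2\lambda_n\big(\ip{x_n,w_n}-\ip{t_n,v'_n}\big)\\
&=\lambda_n\big(\ip{z_n,x_n+t_n}+\ip{a_n,w_n+v'_n}\big).
\end{align*}
Summing and using $z=W^{-1}a$ and $a=Wz$, we get \eqref{green}. If $r=0$ and $v=x$, then $z=a$ and $w+v'=x+t+2(1-\lambda)a$, which gives \eqref{forward}.
\end{proof}

The following inequality is the core of the paper.

\begin{proposition}\label{prop-work}
Let $J$ be regular, let $x,t$ be an $r$-pair controlled by $\ell$, and put
\[
\cE=\norm x_+^2+(\one,\ell)+|x-t|^2.
\]
Then for all $0<\varepsilon\le1/(6\kappa)$,
\[
\cW(x)\le\frac{4\rho_\omega^2}\varepsilon+3\kappa\varepsilon\,\cE.
\]
\end{proposition}
\begin{proof}
Let $K$ be given by Proposition~\ref{prop-certificate}. We shall use \eqref{green} with a matrix $W$ that contains a multiple of $K$ and whose inverse is a Laplacian. Consider $\phi(s)=\frac14\big(3+s+\frac1{1-s}\big)$, a choice suggested by Kaluza's theorem on reciprocal power series \cite{Kal28}. We have
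\[
1-\frac1{\phi(s)}=\frac{2s-s^2}{4-2s-s^2}=\frac s2+\frac{s^3}8\cdot\frac1{1-s/2-s^2/4}.
\]
This function has nonnegative Taylor coefficients and is at most $s$ on $[0,1)$. Put
\[
U=(\Id-\varepsilon K)^{-1},\qquad W=\phi(\varepsilon K)=\tfrac14(3\,\Id+\varepsilon K+U).
\]
Then $W^{-1}=\Id-G$, where $G$ has nonnegative entries and row sums at most $\varepsilon$. Also $1/\phi(\varepsilon)\ge1-\varepsilon$.

\medskip

\textbf{Claim 1:} For all $v\in X^{\bar J}$,
\[
D_U(w,v')\ge\norm v_-^2-\frac{\norm v_+^2}{1-\varepsilon}+(1-4\kappa\varepsilon)|z|^2.
\]
\begin{claimproof}
Put $b=Uz$. Let $\xi,\zeta$ be the $0$-pair with $\xi-\zeta=b$ and $\xi_{m_j}=v_{m_j}$ for all $j$. By \eqref{energy}, $D_\Id(\xi,\zeta)=\norm v_-^2-\norm\xi_+^2-|b|^2$. By \eqref{forward}, the inequality $B_K(\xi)\ge0$ and Lemma~\ref{lem-schur}\eqref{schur-norm},
\[
D_K(\xi,\zeta)\ge-\norm\xi_+^2-2\kappa|b|^2.
\]
Now \eqref{green}, applied with zero errors and the matrix $U$, yields
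\begin{align*}
D_U(w,v')&=2\norm v_-^2-2\ip{\xi,v}_+-D_\Id(\xi,\zeta)+\varepsilon D_K(\xi,\zeta)\\
&\ge\norm v_-^2+(1-\varepsilon)\norm\xi_+^2-2\ip{\xi,v}_++(1-2\kappa\varepsilon)|b|^2\\
&\ge\norm v_-^2-\frac{\norm v_+^2}{1-\varepsilon}+(1-2\kappa\varepsilon)|b|^2.
\end{align*}
Finally, $|z|=|b-\varepsilon Kb|\le(1+\kappa\varepsilon)|b|$, so $|b|^2\ge(1-2\kappa\varepsilon)|z|^2$.
\end{claimproof}

\textbf{Claim 2:} For all $v\in X^{\bar J}$,
\[
D_W(w,v')\ge\norm v_-^2-\phi(\varepsilon)\norm v_+^2+(1-\kappa\varepsilon)|z|^2+2\ip{r,v}_\omega-\frac{4\rho_\omega^2}\varepsilon.
\]
\begin{claimproof}
We have $D_W=\frac34D_\Id+\frac\varepsilon4D_K+\frac14D_U$. Use \eqref{B-id} for the first term and Claim~1 for the third. For the second, $D_K(w,v')=B_K(v)-\norm v_+^2$, and Proposition~\ref{prop-certificate} gives $2\ip{r,v}_\omega\le4\rho_\omega^2/\varepsilon+\frac\varepsilon4B_K(v)$.
\end{claimproof}

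Let $a=x-t$, and define $v$ by $z=W^{-1}a$ and $v_{m'_j}=x_{m'_j}/\phi(\varepsilon)$. When Claim~2 is inserted in \eqref{green}, the terms $2\ip{r,v}_\omega$ cancel. Since $\norm v_-^2-2\ip{x,v}_-\ge-\norm x_-^2$, we obtain
\[
\frac{4\rho_\omega^2}\varepsilon\ge\frac{\norm x_+^2}{\phi(\varepsilon)}-\norm x_-^2+D_\Id(x,t)-D_G(x,t)+(1-\kappa\varepsilon)|z|^2.
\]
By Lemma~\ref{lem-schur}, $D_G(x,t)\le\varepsilon(\one,\ell)$ and $|z|=|a-Ga|\ge(1-\kappa\varepsilon)|a|$. By \eqref{energy}, the right-hand side is therefore at least $\cW(x)-\varepsilon\norm x_+^2-\varepsilon(\one,\ell)-3\kappa\varepsilon|a|^2$.
\end{proof}

\begin{lemma}\label{lem-energy-bound}
Let $I=[m;m'-1]$ be regular, $T\in\NE$, and $y_{n+1}=T_ny_n+r_n$ for $n\in I$. Then
\[
\norm{y_{m'}}^2+\sum_{n\in I}\lambda_n\Big(\norm{y_n}^2-\norm{Ty_n}^2+(1-\lambda_n)\norm{y_n-Ty_n}^2\Big)\le2\norm{y_m}^2+48\kappa\norm r_I^2.
\]
In particular, $R_I(T)\le5\kappa\norm r_I$.
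\end{lemma}
\begin{proof}
Use the system consisting of $I$ alone, with $t_n=Ty_n$ and $\ell_n=\norm{y_n}^2-\norm{t_n}^2$. The left-hand side is $\cE$, and $\cE=\cW(y)+\norm{y_m}^2$ by \eqref{energy}. Apply Proposition~\ref{prop-work} with $\varepsilon=1/(6\kappa)$. For the last assertion, note that $48\kappa\le25\kappa^2$.
\end{proof}

The next lemma allows further perturbations of bounded total size. These will account for the anchor.

\begin{lemma}\label{lem-stability}
Let $J$ be regular, $T\in\NE$, $M,\rho>0$ and $\rho\ge\rho_\omega$. Suppose that $x,y\in X^{\bar J}$ satisfy $\norm{x_n},\norm{y_n}\le M$ and, for every $j$,
\[
\sum_{n\in I_j}\norm{x_{n+1}-T_nx_n}\le M,\qquad\sum_{n\in I_j}\norm{y_{n+1}-T_ny_n-r_n}\le M.
\]
Then $\cW(y-x)\le64\kappa\rho(M+\rho)$.
\end{lemma}
\begin{proof}
Put $s_n=y_{n+1}-T_ny_n-r_n$, $t_n=Ty_n+s_n/\lambda_n$ and $h_n=2(1+\kappa)M\norm{s_n}/\lambda_n$. Then $y,t$ is an $r$-pair, $\norm{t_n}\le(1+\kappa)M$, and
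\[
2|\ip{t_i,t_j}-\ip{Ty_i,Ty_j}|\le h_i+h_j.
\]
Thus $\ell_n=\norm{y_n}^2-\norm{Ty_n}^2+h_n$ controls $y,t$, and $\ell_n\le\norm{y_n}^2-\norm{t_n}^2+2h_n$. By \eqref{energy},
\begin{equation}\label{E-bound}
\cE\le\cW(y)+M^2+4(1+\kappa)M^2\le\cW(y)+7\kappa M^2.
\end{equation}
Take $\varepsilon=\rho/(6\kappa(M+\rho))$. If $\cW(y)\ge0$, Proposition~\ref{prop-work} gives $\cW(y)\le8\rho^2/\varepsilon+42\kappa^2\varepsilon M^2$. So in all cases $\cW(y)\le55\kappa\rho(M+\rho)$.

The same construction makes $x$ part of a $0$-pair, for which \eqref{E-bound} becomes $\cE\le7\kappa M^2$. By \eqref{forward} and Lemma~\ref{lem-schur}, $B_K(x)\le2\kappa\cE\le14\kappa^2M^2$. Proposition~\ref{prop-certificate} then gives $|\ip{r,x}_\omega|\le4\kappa\rho M$. As $\cW(y-x)=\cW(y)-2\ip{r,x}_\omega$, the lemma follows.
\end{proof}

We turn to the opposite inequality. Define $R_\omega\ge0$ by $R_\omega^2=\sup_{T\in\NE}\sum_j\omega_jR_{I_j}(T)^2$.

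\begin{proposition}\label{prop-lower}
Let $J$ be regular and $T\in\NE$. If $v$ is an adjoint $T$-orbit with $E_{I_j}(v)\le1$ on every $I_j$, then $|\ip{r,v}_\omega|\le\kappa R_\omega$.
\end{proposition}
\begin{proof}
Let $0<\varepsilon\le1$, and choose an orthonormal family $(e_n)_{n\in\bar J}$ in $Y^\perp$. For $t\in X^J$, define $x$ by
\[
x_{m_j}=\varepsilon e_{m_j},\qquad x_{n+1}=(1-\lambda_n)x_n+\lambda_nt_n+r_n+\varepsilon e_{n+1}.
\]
For $t=0$ the vectors $x_n$ are nonzero and distinct, so the inequalities \eqref{interp} for $x,t$ are strict. Whenever $x,t$ satisfy \eqref{interp}, Lemma~\ref{lem-kirszbraun} and nonexpansiveness give $\norm x_+\le R_\omega+\varepsilon\,\#\bar J$, and $D_\Id(x,t)$ is bounded independently of $t$ and $\varepsilon$.

Apply Lemma~\ref{lem-lagrange} with $q_0=\norm x_+^2+\varepsilon D_\Id(x,t)$. We obtain a Laplacian $L$ such that, with $Q=\varepsilon\,\Id+L$,
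\begin{equation}\label{Q-certificate}
\norm x_+^2+D_Q(x,t)\le C_\varepsilon\qquad\text{for all }t\in X^J,
\end{equation}
where $C_\varepsilon\to R_\omega^2$ as $\varepsilon\to0$. For large $c$, the matrix $\Id-Q/c$ has nonnegative entries and row sums less than $1$. Hence $W=Q^{-1}$ exists and has nonnegative entries.

\medskip

\textbf{Claim 1:} There is a linear functional $l$, independent of $\varepsilon$, such that
\[
2\ip{r,v}_\omega+\varepsilon l(v)\le C_\varepsilon+B_W(v)\qquad\text{for all }v\in X^{\bar J}.
\]
In particular, $B_W\ge0$.
\begin{claimproof}
Given an arbitrary $v$, choose $t$ so that $x-t=Wz$. Put $l(v)=2\sum_j\omega_j\sum_{n\in\bar I_j}\ip{e_n,v_n}$. By \eqref{green} for the errors $r_n+\varepsilon e_{n+1}$, the left-hand side equals
\[
2\ip{x,v}_++D_Q(x,t)+D_W(w,v')\le\norm x_+^2+D_Q(x,t)+B_W(v).
\]
Now use \eqref{Q-certificate}. A quadratic form bounded below by an affine function is nonnegative.
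\end{claimproof}

\textbf{Claim 2:} The row sums $s_i$ of $W$ satisfy $\bar s:=\sum_j\omega_j\max_{i\in I_j}s_i\le\kappa$.
\begin{claimproof}
We evaluate $B_W$ on real sequences, identified with multiples of a fixed unit vector. Let the maximum over $I_j$ be attained at $i_j$. Let $h\in\R^{\bar J}$ equal $1$ on the sets $[m_j;i_j]$ and $0$ elsewhere.

For the sequences \eqref{def-zw} associated with $h$, we have $z_{i_j}=1/\lambda_{i_j}$, $z_n=0$ for all other $n$, and $0\le w_n+h'_n\le\kappa$. As $W$ has nonnegative entries,
\[
B_W(h)=(z,W(w+h'))\le\kappa\bar s.
\]
Moreover $B_W(\one)=1$, and the symmetric bilinear form of $B_W$ takes the value $(W\one,z)=\bar s$ at $\one,h$. Since $B_W\ge0$, the Cauchy--Schwarz inequality gives $\bar s^2\le\kappa\bar s$.
\end{claimproof}

Now let $v$ be as in the statement. Lemma~\ref{lem-schur}\eqref{schur-control}, \eqref{energy-adjoint} and Claim~2 give $B_W(v)\le\bar s+1\le\kappa^2$. Apply Claim~1 to $cv$ and let $\varepsilon\to0$. Then $2c\ip{r,v}_\omega\le R_\omega^2+c^2\kappa^2$ for all $c\in\R$, which is the required inequality.
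\end{proof}

\subsection{The generalized Halpern iteration}

From now on, $(x_n)$ and $(y_n)$ are given by \eqref{def-x} and \eqref{def-y}.

\begin{lemma}\label{lem-window}
If $T\in\NE$ and $u=y_0=0$, then $R_I(T)\le4\max_{n\in\bar I}\norm{y_n}$ for every window $I$.
\end{lemma}
\begin{proof}
With $\eta$ as in \eqref{def-response}, we have $\norm{\eta_{n+1}-y_{n+1}}\le\norm{\eta_n-y_n}+\tau_n\norm{y_n}$. Sum over $I$.
\end{proof}

\begin{lemma}\label{lem-halpern}
Assume that every window $I$ is regular and satisfies $\norm r_I\le M_r$, where $M_r\in\N^*$. Let $p\in\Fix(T)$ and take $K_p,M_p\in\N^*$ with
\begin{equation}\label{def-Mp}
K_p\ge\max\{\norm{x_0-p},\norm{u-p},\norm p\},\qquad M_p=K_p+20\kappa M_r.
\end{equation}
Put $c_n=2\ip{r_n,y_{n+1}-x_{n+1}}-\norm{r_n}^2$.
\begin{enumerate}
\item\label{halpern-bound} For all $n$, $\norm{x_n-p}\le M_p$ and $\norm{y_n-p}\le M_p$.
\item\label{halpern-work} If a weighted system consists of windows, $J$ is regular, $0<\rho\le1$ and $\rho_\omega\le\rho$, then $\sum_j\omega_j\sum_{n\in I_j}c_n\le320\kappa M_p\rho$.
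\item\label{halpern-rec} Let $\varepsilon>0$. If $\sum_{n\in I}c_n\le\varepsilon$ for all windows with $\min I\ge m$, then for all $n\ge m$,
\[
\norm{x_n-y_n}^2\le4M_p^2\exp\Big(-\sum_{i=m}^{n-1}\tau_i\Big)+2\varepsilon.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Replace $x_n,y_n,T$ by $x_n-p$, $y_n-p$ and $T(\cdot+p)-p\in\NE$. The iterations become
\[
x_{n+1}=(1-\tau_n)T_nx_n+u_n,\qquad y_{n+1}=(1-\tau_n)T_ny_n+u_n+r_n,
\]
where $u_n=\delta_n(u-p)-(\tau_n-\delta_n)p$ has norm at most $\tau_nK_p$.
\begin{enumerate}
\item By induction, $\norm{x_n}\le K_p$. Put $R=5\kappa M_r$. Split $\N$ into consecutive blocks on which the sum of the $\tau_n$ lies in $[1,2]$, possibly followed by an infinite block with sum at most $1$. Suppose that a block starts at $m$ and that $\norm{y_m}\le K_p+3R$. Let $\eta$ be as in \eqref{def-response}. By Lemma~\ref{lem-energy-bound}, $\norm{\eta_n}\le R$ up to the start of the next block. For $n$ in the block,
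\[
\norm{y_{n+1}-\eta_{n+1}}\le(1-\tau_n)\norm{y_n-\eta_n}+\tau_n(K_p+R).
\]
It follows that $\norm{y_n}\le K_p+2R+2R\prod_{i=m}^{n-1}(1-\tau_i)\le M_p$. At the start of the next block the product is at most $1/2$, so the bound $K_p+3R$ holds again.
\item We have $\norm{u_n-\tau_nT_ny_n}\le2\tau_nM_p$, and likewise for $x_n$. Apply Lemma~\ref{lem-stability} with $M=4M_p$.
\item Put $d_n=\norm{x_n-y_n}$. From $\norm{y_{n+1}-x_{n+1}-r_n}\le(1-\tau_n)d_n$ we get $d_{n+1}^2\le(1-\tau_n)d_n^2+c_n$. Let $[k;n-1]$ be a window with $k\ge m$, and put $\Pi_i=\prod_{l=i}^{n-1}(1-\tau_l)$. Then
\[
d_n^2\le\Pi_kd_k^2+\sum_{i=k}^{n-1}\Pi_{i+1}c_i\le\Pi_kd_k^2+\varepsilon.
\]
Indeed, $(\Pi_i)$ is nonnegative and nondecreasing with $\Pi_n=1$, so the sum is a convex combination of sums of the $c_i$ over final segments of the window. Now split $[m;n-1]$, starting from the right, into windows whose sums lie in $[1,2]$, except possibly for the leftmost one. On iterating the last inequality, the terms $\varepsilon$ contribute at most $\varepsilon(1+\frac12+\frac14+\cdots)$.\qedhere
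\end{enumerate}
\end{proof}

\section{Main results}\label{sec-main}

Recall that \eqref{codim} is in force. We begin with the nonlinear Duhamel principle. For $\lambda_n\equiv1$ and $\kappa=2$ it is \eqref{intro-duhamel}.

\begin{theorem}\label{thm-duhamel}
For every regular interval $I$,
\[
\frac1\kappa\norm r_I\le\sup_{T\in\NE}R_I(T)\le5\kappa\norm r_I.
\]
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop-lower} to the system consisting of $I$ alone, and use Lemma~\ref{lem-energy-bound}.
\end{proof}

The next theorem replaces the summability hypothesis of \cite[Theorem~5.4]{DumLeu26b} by the exact condition under which $\norm{x_n-y_n}\to0$ uniformly in $T$.

\begin{theorem}\label{thm-uniform}
Assume that all windows are regular and that $\sum_n\delta_n=\infty$ with rate of divergence $\theta$. The following are equivalent:
\begin{enumerate}
\item\label{uniform-norm} $\norm r_I\to0$ along windows;
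\item\label{uniform-conv} for $u=x_0=0$, $\lim_{n\to\infty}\sup_{T\in\NE}\norm{x_n-y_n}=0$.
\end{enumerate}
Suppose, moreover, that $M_r\in\N^*$ and $\chi:\N\to\N$ satisfy, for all windows $I$ and all $k\in\N$,
\[
\norm r_I\le M_r,\qquad\min I\ge\chi(k)\ \Longrightarrow\ \norm r_I\le\frac1{k+1}.
\]
Then for all data, with $M_p$ given by \eqref{def-Mp}, $\norm{x_n-y_n}\to0$ with rate
\[
\varphi(k)=\theta\Big(\chi\big(1280\kappa M_p(k+1)^2-1\big)+\ceil{\ln\big(8M_p^2(k+1)^2\big)}\Big)+1.
\]
If $\Sigma$ is a rate of metastability of $(x_n)$, then $(y_n)$ has the rate of metastability
\[
\Sigma^*(k,g)=\max\{n_k,\Sigma(3k+2,g_k)\},
\]
where $n_k=\varphi(3k+2)$ and $g_k(n)=\max\{n_k,n\}-n+g(\max\{n_k,n\})$.
\end{theorem}
\begin{proof}
Let $m=\chi(1280\kappa M_p(k+1)^2-1)$. By Lemma~\ref{lem-halpern}\eqref{halpern-work}, applied to single windows, the hypothesis of Lemma~\ref{lem-halpern}\eqref{halpern-rec} holds with $\varepsilon=1/(4(k+1)^2)$. If $n\ge\varphi(k)$, then $\sum_{i<n}\delta_i\ge m+\ln(8M_p^2(k+1)^2)$. Hence $n>m$ and $\sum_{i=m}^{n-1}\tau_i\ge\ln(8M_p^2(k+1)^2)$. Thus $\norm{x_n-y_n}\le1/(k+1)$.

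The passage to $\Sigma^*$ is that of \cite[Proposition~7]{LeuPin21}. Let $N_0\le\Sigma(3k+2,g_k)$ be given by the metastability of $(x_n)$, and put $N=\max\{n_k,N_0\}$. Then $[N;N+g(N)]\subseteq[N_0;N_0+g_k(N_0)]$, and the triangle inequality applies.

Since $\sum_n\tau_n=\infty$, only finitely many windows have a given minimum. So \eqref{uniform-norm} provides $M_r$ and $\chi$, and the rate $\varphi$ with $p=0$ gives \eqref{uniform-conv}. Conversely, in \eqref{uniform-conv} we have $x_n=0$, so Lemma~\ref{lem-window} and Theorem~\ref{thm-duhamel} give \eqref{uniform-norm}.
\end{proof}

Rates $\Sigma$ are computed in \cite[Theorems~5.1 and~5.3]{DumLeu26b}. Regularity is required here only on each window, so the theorem also covers parameters with $\beta_n\to1$ such as those of \cite[Section~5.1]{DumLeu26a}, where $\alpha_n$ is a multiple of a harmonic sequence $\delta_n$.

\begin{theorem}\label{thm-bounded}
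Assume that all windows are regular. Then $(y_n)$ is bounded for all data if and only if $\norm r_I$ is bounded over all windows $I$. If this fails, there is $T\in\NE$ for which $(y_n)$ is unbounded for all $u,y_0$.
\end{theorem}
\begin{proof}
Sufficiency is Lemma~\ref{lem-halpern}\eqref{halpern-bound}. Suppose that the condition fails, and first take $u=y_0=0$. For $t\in X^\N$, put $y_{n+1}=\alpha_ny_n+\beta_nt_n+r_n$. Let $\cF$ be the set of $t$ for which $y,t$ satisfy \eqref{interp}. On $\cF$ we have $\norm{t_n}\le\sum_{i<n}\norm{r_i}$.

By Theorem~\ref{thm-duhamel} and Lemma~\ref{lem-window}, for every $k$ there are $t^k\in\cF$ and $n_k$ with $\norm{y_{n_k}}^2\ge4^k$. Lemma~\ref{lem-compact}\eqref{compact-mix} gives one $t\in\cF$ with $\norm{y_{n_k}}^2\ge2^k$ for all $k$, and Lemma~\ref{lem-kirszbraun} gives $T$. Passing to other $u,y_0$ changes each $y_n$ by at most $\max\{\norm u,\norm{y_0}\}$.
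\end{proof}

\subsection{Convergence results}

We now drop uniformity in $T$. This is where systems of several intervals are needed.

\begin{theorem}\label{thm-pointwise}
Assume that $\sum_n\delta_n=\infty$, and that $\alpha_n\equiv0$ (with $\lambda_n\equiv1$) or $\inf_n\alpha_n\beta_n>0$. The following are equivalent:
\begin{enumerate}
\item\label{point-conv} $\norm{x_n-y_n}\to0$ for all data;
\item\label{point-corr} for every $T\in\NE$, $\rho_I(T)\to0$ along windows.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose $\kappa$ so that $\N$ is regular. Every infinite set of windows contains a sequence $(I_j)$ with the $\bar I_j$ pairwise disjoint and $\min I_j\to\infty$. We call such a sequence \emph{separated}.

Suppose that \eqref{point-corr} fails. There are $c>0$, a separated sequence $(I_j)$, and adjoint orbits $v$ of a single mapping such that $E_{I_j}(v)\le1$ and $|\ip{r,v}_{I_j}|\ge c$. We may assume that all $\ip{r,v}_{I_j}$ have the same sign. By Proposition~\ref{prop-lower}, $R_\omega\ge c/\kappa$ for every weighted system made of these windows.

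For $t=(t_n)_{n\in\bigcup_jI_j}$, put $\eta_{m_j}=0$ and $\eta_{n+1}=(1-\lambda_n)\eta_n+\lambda_nt_n+r_n$. Let $\cF$ be the set of $t$ for which $\eta,t$ satisfy \eqref{interp}; each coordinate is bounded on $\cF$. Apply Lemma~\ref{lem-compact}\eqref{compact-minimax} to $q_j=\norm{\eta_{m'_j}}^2$, and then Lemma~\ref{lem-kirszbraun}. We obtain one $T\in\NE$ with $R_{I_j}(T)\ge c/\kappa$ for all $j$. By Lemma~\ref{lem-window}, \eqref{point-conv} fails for this $T$ and $u=x_0=0$.

Now assume \eqref{point-corr}. For a separated sequence $(I_j)$ and $C>0$, let $\cF_C$ be the set of all $v$ on $\bigcup_j\bar I_j$ such that $w,v'$ satisfy \eqref{interp} and $E_{I_j}(v)\le C$ for all $j$. By Lemma~\ref{lem-basic}, Lemma~\ref{lem-compact} applies to $\cF_C$. By Lemma~\ref{lem-kirszbraun}, rescaling and \eqref{point-corr},
\begin{equation}\label{vanish}
\lim_{j\to\infty}\ip{r,v}_{I_j}=0\qquad\text{for every }v\in\cF_C.
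\end{equation}

\textbf{Claim 1:} There is $M_r\in\N^*$ such that $\norm r_I\le M_r$ for all windows $I$.
\begin{claimproof}
Otherwise there are a separated sequence $(I_k)$ and $v^k\in\cF_1$, vanishing outside $\bar I_k$, with $\ip{r,v^k}_{I_k}\ge2^k$. Lemma~\ref{lem-compact}\eqref{compact-mix} gives $v\in\cF_1$ with $\ip{r,v}_{I_k}\ge1$ for all $k$, contrary to \eqref{vanish}.
\end{claimproof}

\textbf{Claim 2:} For every separated sequence $(I_j)$ and every $\rho>0$, some weighted system made of these windows has $\rho_\omega\le\rho$.
\begin{claimproof}
Let $C=4M_r^2$ and $q_j(v)=2\ip{r,v}_{I_j}-E_{I_j}(v)$. If an adjoint orbit has $E_{I_j}(v)>C$, then $q_j(v)<0$, and we may replace it by $0$ on $\bar I_j$. Hence $\rho_\omega^2=\sup_{\cF_C}\sum_j\omega_jq_j$. If the claim fails, Lemma~\ref{lem-compact}\eqref{compact-minimax} gives $v\in\cF_C$ with $q_j(v)\ge\rho^2$ for all $j$. This contradicts \eqref{vanish}.
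\end{claimproof}

Fix the data and $\varepsilon>0$. By Claim~1, Lemma~\ref{lem-halpern} applies. Suppose that infinitely many windows satisfy $\sum_{n\in I}c_n>\varepsilon$. Then Claim~2 and Lemma~\ref{lem-halpern}\eqref{halpern-work} give $\varepsilon\le320\kappa M_p\rho$ for every $\rho\in(0,1]$, which is impossible. So Lemma~\ref{lem-halpern}\eqref{halpern-rec} yields $\limsup_n\norm{x_n-y_n}^2\le2\varepsilon$, and \eqref{point-conv} follows.
\end{proof}

As $\rho_I(T)$ is a seminorm in $r$, the harmless error sequences with values in a fixed closed subspace of infinite codimension form a linear space.

The exact iteration is known to converge to the projection $P_{\Fix(T)}u$ when $\delta_n\to0$, $\sum_n\delta_n=\infty$, and one of the following holds:
\begin{itemize}
\item $\alpha_n=0$, $\beta_n=1-\delta_n$ and $\sum_n|\delta_{n+1}-\delta_n|<\infty$ (Wittmann \cite{Wit92});
\item $\inf_n\alpha_n\beta_n>0$ and $\sum_n(\tau_n-\delta_n)<\infty$ (Kanzow and Shehu \cite[Theorem~4.1]{KanShe17}).
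\end{itemize}
In both cases, condition \eqref{point-corr} of Theorem~\ref{thm-pointwise} is therefore necessary and sufficient for $(y_n)$ to converge to $P_{\Fix(T)}u$ for all data.

For the Krasnoselskii--Mann iteration, the criterion needs only the seminorms $\norm r_I$.

\begin{theorem}\label{thm-KM}
Let $\lambda_n\in[1/\kappa,1-1/\kappa]$ and $y_{n+1}=(1-\lambda_n)y_n+\lambda_nTy_n+r_n$. Then $(y_n)$ converges weakly to a fixed point of $T$ for all data if and only if
\[
\sum_{n=0}^\infty r_n\ \text{converges weakly}\qquad\text{and}\qquad\sup_I\norm r_I<\infty,
\]
where $I$ ranges over all intervals.
\end{theorem}
\begin{proof}
Here $\tau_n=0$, so every interval is a regular window. The first condition is necessary, as $T=\Id$ shows, and the second is necessary by Theorem~\ref{thm-bounded}.

Assume both conditions. For $p\in\Fix(T)$, put $\ell_n(p)=\norm{y_n-p}^2-\norm{Ty_n-p}^2\ge0$. Apply Lemma~\ref{lem-energy-bound} after translating $p$ to $0$. It shows that $(y_n)$ is bounded, $\sum_n\lambda_n\ell_n(p)<\infty$, and $\norm{y_n-Ty_n}\to0$. Since $\Id-T$ is demiclosed, all weak cluster points of $(y_n)$ are fixed points. If $p,q$ are two of them, then
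\[
\ip{y_{n+1}-y_n,q-p}=\ip{r_n,q-p}-\frac{\lambda_n}2\big(\ell_n(p)-\ell_n(q)\big).
\]
Thus $\ip{y_n,q-p}$ converges, so $\ip{p,q-p}=\ip{q,q-p}$ and $p=q$.
\end{proof}

\subsection{Random and oscillating errors}

We finish by estimating $\norm r_I$ in two examples. Let $\lambda_n\equiv\lambda\in(0,1]$, let $e\in X$ be a unit vector, and let $(\sigma_n)_{n\in\Z}$ be independent uniform random signs. Put
\[
\gamma_\lambda=\frac23\quad\text{if }\lambda=1,\qquad\gamma_\lambda=\frac7{12}\quad\text{if }\lambda<1.
\]
Implied constants may depend on $\lambda$ and $\varepsilon$.

\begin{proposition}\label{prop-random}
Let $\varepsilon>0$ and let $I_0$ be an interval with $N$ elements. With probability $1-O(1/N)$,
\[
\norm{\sigma e}_I\le N^{\gamma_\lambda+\varepsilon}\ \text{ for all intervals }I\subseteq I_0,\qquad\norm{\sigma e}_{I_0}\ge N^{\gamma_\lambda-\varepsilon}.
\]
\end{proposition}
\begin{proof}
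We may assume that $I_0=[0;N-1]$ and that $N$ is large. We write $Z\lessapprox a$ if, for every $\varepsilon>0$, we have $|Z|\le N^\varepsilon a$ with probability $1-O(1/N)$. Bonami's inequality \cite{Bon70} states that a polynomial $Z$ of degree at most $2$ in the signs satisfies $\norm Z_{L^q}\le(q-1)\norm Z_{L^2}$ for $q\ge2$. Hence $Z-\mathbb EZ\lessapprox(\Var Z)^{1/2}$, simultaneously for any $N^{O(1)}$ such polynomials. We also use the bound $\Var\big(\sum_{p,q}A_{pq}\sigma_p\sigma_q\big)\le2\sum_{p,q}A_{pq}^2$.

For finitely supported $\psi,c:\Z\to\R$, put
\[
\xi_n=\sum_l\psi_l\sigma_{n+l},\qquad Z_{ij}=\sum_kc_k\xi_{i+k}\xi_{j+k}.
\]
The mean of $Z_{ij}$ is $\sum_kc_k$ times a function of $i-j$. Its coefficients are $A_{pq}=\sum_kc_k\psi_{p-i-k}\psi_{q-j-k}$. Young's convolution inequality in $p$, followed by summation over $q$, gives $\sum_{p,q}A_{pq}^2\le\norm\psi_1^2\norm\psi_2^2\norm c_2^2$. Therefore
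\begin{equation}\label{fluct}
\max_{0\le i,j\le N}|Z_{ij}-\mathbb EZ_{ij}|\lessapprox\norm\psi_1\norm\psi_2\norm c_2.
\end{equation}
Since $\lambda$ is constant, every sequence $v$ satisfies
\begin{equation}\label{polar}
\ip{v_i,v_j}-\ip{v_{i+1},v_{j+1}}=\lambda\big(\ip{w_i,w_j}-\ip{v'_i,v'_j}\big)-\lambda(1-\lambda)\ip{z_i,z_j}.
\end{equation}

\textbf{Claim 1:} $\max_{I\subseteq I_0}\norm{\sigma e}_I\lessapprox N^{\gamma_\lambda}$.
\begin{claimproof}
Let $v$ be an adjoint orbit on $I$ with $E_I(v)\le1$. Put $V_n=v_{n+1}$ for $n\in I$ and $V_n=0$ for all other $n\in\Z$. We bound $\norm{\sum_n\sigma_nV_n}$; the exceptional events will not depend on $I$ or $v$.

Let $\Delta_{ij}=\ip{V_{i-1},V_{j-1}}-\ip{V_i,V_j}$. The sum of $\Delta$ along each diagonal is $0$. For $i,j\in I\setminus\{\min I\}$, \eqref{polar} gives $2\Delta_{ij}\le\ell_i+\ell_j$, where
\[
\ell_i=\lambda(\norm{w_i}^2-\norm{v'_i}^2)+\lambda(1-\lambda)\norm{z_i}^2\ge0,\qquad\sum_{i\in I}\ell_i\le2.
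\]
There are $O(N)$ other nonzero entries, each of modulus at most $2$. So the positive entries of $\Delta$ have sum $O(N)$, and hence $\sum_{i,j}|\Delta_{ij}|=O(N)$.

Let $\psi$ be supported in $[0;N]$, with $\norm\psi_1\le2$ and $\norm\psi_2\le2b^{-1/2}$. Following van der Corput's method, we average over shifts. Put $F(k)=\norm{\sum_n\xi_{n+k}V_n}^2$, so that $F(k+1)-F(k)=\sum_{i,j}\Delta_{ij}\xi_{i+k}\xi_{j+k}$. For $H\in[1;N]$, take $c_k=1-k/H$ on $[0;H-1]$ and $c_k=0$ elsewhere. Then
\[
\frac1H\sum_{k=1}^HF(k)-F(0)=\sum_{i,j}\Delta_{ij}Z_{ij}=\sum_{i,j}\Delta_{ij}(Z_{ij}-\mathbb EZ_{ij})\lessapprox N\sqrt{H/b}
\]
by \eqref{fluct}. Moreover $\sum_n\xi_{n+k}V_n=\sum_p\sigma_{p+k}(\psi*V)_p$, so Plancherel's theorem gives
\[
\sum_{k=1}^HF(k)\le\max_{|\zeta|=1}\Big|\sum_{q=0}^{3N}\sigma_q\zeta^q\Big|^2\,\norm{\psi*V}_2^2\lessapprox N\norm{\psi*V}_2^2.
\]
For the last step it suffices to bound the polynomial at $N^2$ equally spaced points, because its derivative is $O(N^2)$. Thus
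\begin{equation}\label{F0}
F(0)\lessapprox\frac NH\norm{\psi*V}_2^2+N\sqrt{H/b}.
\end{equation}

If $\lambda=1$, take $\psi=\one_{\{0\}}$, $b=1$ and $H=\lceil N^{2/3}\rceil$. Since $\norm V_2^2\le N$, we get $F(0)\lessapprox N^{4/3}$.

If $\lambda<1$, we also have $\sum_n\norm{V_{n+1}-V_n}^2=O(1)$. Let $b_0$ be a power of $2$ in $(\sqrt N/2,\sqrt N]$, and put $\pi_b=b^{-1}\one_{[0;b-1]}$. Then $\one_{\{0\}}$ is the sum of the functions $\psi=\pi_b-\pi_{2b}$, for $b=1,2,4,\ldots,b_0/2$, and $\psi=\pi_b$, for $b=b_0$. Each of them satisfies $\norm{\psi*V}_2=O(b)$. For $b<b_0$ this follows from $\pi_b-\pi_{2b}=\frac12\pi_b*(\one_{\{0\}}-\one_{\{b\}})$, and for $b=b_0$ from $\norm V_2\le\sqrt N$. With $H=\lceil b^{5/3}\rceil$, \eqref{F0} gives $F(0)\lessapprox Nb^{1/3}\le N^{7/6}$. Take square roots and sum over the $O(\log N)$ values of $b$.
\end{claimproof}

\textbf{Claim 2:} $1/\norm{\sigma e}_{I_0}\lessapprox N^{-\gamma_\lambda}$.
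\begin{claimproof}
We construct a sequence whose $n$-th term stores the signs near time $n$. Let $b=1$ if $\lambda=1$ and $b=\lceil\sqrt N\rceil$ otherwise. Put
\[
H=\lceil N^{2/3}b^{1/3}\rceil,\qquad\psi_l=b^{-1/2}\max\{1-|l|/b,0\},\qquad p_k=H^{-1}\max\{1-|k|/H,0\}.
\]
Then $\sum_kp_k=1$, $\norm\psi_1=\sqrt b$, $\norm\psi_2\le1$ and $\norm{\psi_{\cdot+1}-\psi}_2\le2/b$. Choose orthonormal vectors $(f_k)_{k\in\Z}$ with $e=b^{-1/2}\sum_{k=0}^{b-1}f_k$, and define
\[
v_n=\sum_k\sqrt{p_k}\,\xi_{n-1+k}f_k\qquad(0\le n\le N).
\]
Uniformly in $n$, we have $\norm{v_n}\lessapprox1$ and $\norm{z_n}\lessapprox1/b$. The left-hand side of \eqref{polar} is $Z_{ij}$ for $c_k=p_{k+1}-p_k$. It has mean $0$, so \eqref{fluct} gives $Z_{ij}\lessapprox b^{1/2}H^{-3/2}\le1/N$. Also $(1-\lambda)/b^2\le1/N$. Hence $w,v'$ are controlled by a constant sequence $\ell\lessapprox1/N$. By Lemma~\ref{lem-schur}\eqref{schur-control}, the matrix $K$ of Proposition~\ref{prop-certificate} satisfies $B_K(v)\lessapprox1$.

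On the other hand,
\[
\ip{\sigma e,v}_{I_0}=\sum_{n=0}^{N-1}\sum_lg_l\sigma_n\sigma_{n+l},\qquad g_l=b^{-1/2}\sum_{k=0}^{b-1}\sqrt{p_k}\,\psi_{l-k}.
\]
At most $3b$ of the $g_l$ are nonzero, and $0\le g_l\le H^{-1/2}$. Since $b\le H/2$, we have $g_0\ge H^{-1/2}/3$. The sum thus has mean at least $N/(3\sqrt H)$ and variance at most $6Nb/H$. So it is at least $N/(4\sqrt H)$ with probability $1-O(1/N)$. As $N/\sqrt H$ has order $N^{\gamma_\lambda}$, Proposition~\ref{prop-certificate} gives the claim.
\end{claimproof}
The two claims prove the proposition.
\end{proof}

\begin{theorem}\label{thm-random}
Let $\gamma>0$, $r_n=(n+1)^{-\gamma}\sigma_ne$ and $T_\lambda=(1-\lambda)\Id+\lambda T$. Consider the iterations
\begin{align}
y_{n+1}&=\frac1{n+2}u+\frac{n+1}{n+2}T_\lambda y_n+r_n&&(0<\lambda\le1),\label{it-H}\\
y_{n+1}&=T_\lambda y_n+r_n&&(0<\lambda<1).\label{it-KM}
\end{align}
\begin{enumerate}
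\item\label{random-good} If $\gamma>\gamma_\lambda$, then almost surely, for all data, \eqref{it-H} converges strongly to $P_{\Fix(T)}u$ and \eqref{it-KM} converges weakly to a fixed point of $T$.
\item If $\gamma<\gamma_\lambda$, then almost surely, for each of the two iterations, there is $T\in\NE$ for which $(y_n)$ is unbounded for all $u,y_0$.
\item If $\sigma_n$ is replaced by $\cos(\pi\sqrt2\,n^2)$, then the convergence statements of \eqref{random-good} hold for every $\gamma>1/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
The intervals $I_k=[2^k;2^{k+1}-1]$ are windows for both iterations. In the first two parts, fix $0<\varepsilon<|\gamma-\gamma_\lambda|$. By the Borel--Cantelli lemma, the bounds of Proposition~\ref{prop-random} almost surely hold on $I_k$ for all large $k$.
\begin{enumerate}
\item Summation by parts and \eqref{seminorm-basic} give $\norm r_I\le2^{k(\gamma_\lambda+\varepsilon-\gamma)}$ for $I\subseteq I_k$ and large $k$. These bounds are summable in $k$. So, again by \eqref{seminorm-basic}, $\sup_I\norm r_I<\infty$, $\sup_{\min I\ge m}\norm r_I\to0$, and $\sum_nr_n$ converges. For \eqref{it-H}, apply Theorem~\ref{thm-uniform} and Wittmann's theorem for $T_\lambda$. For \eqref{it-KM}, apply Theorem~\ref{thm-KM}.
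\item On $I_k$, the sequence $\sigma e$ is a nonnegative combination of the restrictions of $r$ to final segments, with total weight $2^{(k+1)\gamma}$. Hence $\norm r_I\ge2^{-\gamma}2^{k(\gamma_\lambda-\varepsilon-\gamma)}$ for some $I\subseteq I_k$. Apply Theorem~\ref{thm-bounded}.
\item Let $a_n=\exp(\pi\mathrm i\sqrt2\,n^2)$, and let $I$ have $N$ elements. By the proof of \eqref{random-good}, it suffices to show that $\norm{(\operatorname{Re}a)e}_I^2=O(N\log2N)$. Since $T_\lambda\in\NE$ for $T\in\NE$, Theorem~\ref{thm-duhamel} reduces this to $\lambda=1$. Let $v$ be an orbit with $E_I(v)\le1$. For each $h\ge1$, the sequences $\norm{v_n}^2$ and $\norm{v_{n+h}-v_n}^2$ are nonincreasing and bounded by $4$. So $n\mapsto\ip{v_n,v_{n+h}}$ has variation $O(1)$. The sums of $a_{n+h}\bar a_n$ over intervals are geometric, and thus $O(1/\operatorname{dist}(h\sqrt2,\Z))$. Summation by parts gives
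\[
\ip{(\operatorname{Re}a)e,v}_I^2\le\sum_{i,j\in I}a_i\bar a_j\ip{v_{i+1},v_{j+1}}=O\Big(N+\sum_{h=1}^N\frac1{\operatorname{dist}(h\sqrt2,\Z)}\Big).
\]
The last sum is $O(N\log2N)$, because the points $h\sqrt2$, $0\le h\le N$, are $1/(4N)$-separated modulo $1$.\qedhere
\end{enumerate}
\end{proof}

The mapping in the second part of Theorem~\ref{thm-random} depends on the signs. For a fixed $T\in\NE$ one has $\mathbb ER_I(T)^2\le\sum_{n\in I}\norm{r_n}^2$, which corresponds to the exponent $1/2$. So does the bound that von Neumann's inequality gives simultaneously for all linear $T\in\NE$. The exponents $2/3$ and $7/12$ are therefore due to nonlinearity. We have not decided the case $\gamma=\gamma_\lambda$, nor whether the condition $1-\lambda_i\le\kappa(1-\lambda_j)$ can be removed from Theorem~\ref{thm-duhamel}.

\end{document}
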